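# A Symmetric Predictor Can Cause Dimensional Collapse of Linear SimSiam on Nearly Isotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Chen and Ganguli (2021) analyze non-contrastive self-supervised learning with isotropic data and a symmetric predictor. We ask how much anisotropy such a predictor can tolerate when there is no momentum encoder. For every $0<\epsilon\le1/4$ and every even dimension, we construct data within about $\epsilon$ of isotropic on which linear SimSiam, with an optimal symmetric predictor, ends with features of effective rank at most $2/\epsilon$. This happens from almost every square initialization whose condition number is below a bound fixed in advance. An optimal unconstrained predictor preserves the initial effective rank. At any finite predictor learning rate $\alpha_p$ and without weight decay, every stable fixed point on these data obeys the same bound. Such a point has rank $r$ only if $\alpha_p\|W\|^2$, where $W$ is the encoder, grows exponentially in $\epsilon r$. We show that the order $1/\epsilon$ and the exponential growth in these fixed-point bounds are both optimal.

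## 1. Introduction

BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) train an encoder and a predictor to match a target that receives no gradient. Tian et al. (2021) reduce a linear version of this procedure to scalar equations. Their reduction assumes isotropic data and a symmetric predictor.

Symmetry looks harmless, since trained predictors become nearly symmetric anyway. Their experiments show that it is not. Without an exponential moving average (EMA) target, enforcing symmetry lowers STL-10 accuracy from 72.85% to 36.62%, and ImageNet accuracy from 68.1% to 0.1%. They attribute this to the failure of a sufficient condition for eigenspace alignment, and propose a faster predictor as one remedy. Their analysis does not prove that symmetry causes collapse.

Later theory mostly gives positive guarantees. Tang et al. (2023) prove that an optimal unconstrained predictor conserves the encoder's Gram matrix. Wang et al. (2021) and Richemond et al. (2023) study predictors given in closed form. Ponce et al. (2025) study the equilibria of the unconstrained model for general covariances. Arbel et al. (2026) classify stable equilibria in function space with a ridge predictor, including collapsed ones. Closest in spirit, Wen & Li (2022) argue in a nonlinear model that asymmetry of the prediction head is important. We know of no earlier lower bound on the cost of symmetry.

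We prove such bounds in the linear model of Tian et al., without EMA.

**Collapse along trajectories.** Let the view covariance have eigenvalues $s_1\ge\dots\ge s_n>0$, with $n$ even and $s_{n/2}>s_{n/2+1}$. Fix a bound on the initial condition number. We split the covariance into data and augmentation noise so that, with an optimal symmetric predictor and from almost every square initialization within that bound,
$$\lim_{t\to\infty}\frac{\lambda_{2k}(W^\top W)}{\lambda_1(W^\top W)}\le\frac65\prod_{b=1}^k\frac{s_{n+1-b}}{s_b}.$$
Small anisotropies of the input therefore multiply. No such collapse occurs if the data and augmentation covariances commute.

**Predictor learning rate.** On the same data and without weight decay, this spectral bound holds at every stable fixed point, for every width and learning rate. In the nearly isotropic case, the exact rank of such a point is at most logarithmic in $\alpha_p\|W\|^2$.

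**Sharpness.** Consider data with anisotropy at most $\epsilon$ and distinct canonical correlations, again without weight decay. In the worst case, the best effective rank of a stable fixed point is $\Theta(\min\{n,1/\epsilon\})$.

Finally, the DirectPred rule of Tian et al. escapes the fixed-point bound, although its predictor is also symmetric. Without weight decay, it has an attracting and nearly white fixed point on our data.

## 2. Two-layer linear model

Let $W\in\mathbb R^{n_2\times n}$ be the encoder and $P$ the predictor. As in Tian et al., $X$ is the second moment of the augmentation-averaged data and $X'$ is the mean augmentation covariance. We assume $X\succ0$ and write
$$S=X+X',\qquad A=XS^{-1},\qquad R=WX-PWS.$$
The eigenvalues $1\ge p_1\ge\dots\ge p_n>0$ of $A$ are the canonical correlations of the two views. We call $R$ the *residual*. With $\operatorname{sym}Z=(Z+Z^\top)/2$, SimSiam with a symmetric predictor is
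$$\dot W=PR-\eta W,\qquad \dot P=\alpha_p\operatorname{sym}(RW^\top)-\eta P. \tag{1}$$
The *regular* predictor is unconstrained. It has $P^\top R$ in the first equation and no symmetrization in the second.

The feature correlation matrix is $F=WSW^\top$. Its *effective rank* is $\operatorname{er}(F)=\operatorname{tr}F/\|F\|_2$, with $\operatorname{er}(0)=0$. Eigenvalues $\lambda_i$ are listed in decreasing order.

A fixed point is *stable* if its Jacobian has no eigenvalue with positive real part. A stable fixed point is *attracting* if all trajectories that start near it converge to fixed points near it. Our lower bounds use the weaker notion and our positive results use the stronger one.

**Optimal predictor.** For square invertible $W$, the equation $\operatorname{sym}(RW^\top)=0$ has a unique symmetric solution $P(W)$. It minimizes the prediction loss over symmetric matrices. The limit of Eqn. 1 as $\alpha_p\to\infty$ is
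$$\dot W=P(W)R-\eta W. \tag{2}$$
Since $P(W)$ is scale invariant, $e^{\eta t}W(t)$ solves Eqn. 2 with $\eta=0$. All proofs are in the Supplementary Material (SM).

**Lemma 1 (Gram dynamics).** *Under Eqn. 2 with $\eta=0$, put $G=W^\top W$, $H=W^\top PW$ and $\omega=W^{-1}R$. Then*
$$\dot G=[H,\omega],\qquad H=GA-G\omega S^{-1}, \tag{3}$$
*and $\omega$ is the unique skew-symmetric solution of*
$$\mathcal T_G\,\omega:=G\omega S^{-1}+S^{-1}\omega G=GA-A^\top G. \tag{4}$$

**Theorem 1 (Commuting covariances prevent collapse).** *If $XX'=X'X$, then under Eqn. 2 the ratio of the geometric mean to the arithmetic mean of the eigenvalues of $W^\top W$ never decreases.*

This covers isotropic data. The next section shows that a small departure from it can change the outcome.

## 3. How anisotropy affects a symmetric predictor

Let $n=2m$, and let $S\succ0$ have eigenvalues $s_1\ge\dots\ge s_n$ with $s_m>s_{m+1}$. Pair the largest with the smallest, and so on. Define $\chi_b$, $\epsilon_b$ and $\Gamma_k$ by
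$$\chi_b=\frac{s_b}{s_{n+1-b}}=\frac{1+\epsilon_b}{1-\epsilon_b},\qquad \Gamma_k=\prod_{b=1}^k\chi_b,\qquad\Gamma_0=1.$$
Put $E_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $E_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. In a suitable orthonormal basis, $S$ is block diagonal with blocks $S_b=\bar s_b(I+\epsilon_bE_1)$.

**Definition 1 (Paired data).** Fix $\bar p\in(0,1]$ and
$$0<\delta\le\min\Big\{\tfrac14\sqrt{1-\epsilon_1^2},\ \frac{\bar p}{6(m+1)}\Big\}.$$
Let $X$ be block diagonal with blocks
$$X_b=\bar p_bS_b+\delta^2\bar s_bE_3,\qquad \bar p_b=\bar p-b\delta.$$

The canonical correlations of block $b$ are $\bar p_b\pm\delta^2/\sqrt{1-\epsilon_b^2}$. They are distinct and lie in $(5\bar p/6,\bar p)$. Those of different blocks are at least $\delta/2$ apart. In particular $0\prec X\prec S$, so the construction is realized by data $\mathcal N(0,X)$ with additive augmentation noise $\mathcal N(0,S-X)$.

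**The nearly isotropic case.** Take $\epsilon_b=\epsilon\le1/4$, $\bar s_b=1+\sigma^2$ and $\bar p=1/(1+\sigma^2)$. For fixed $\sigma$,
$$\|X-I\|_2\le\epsilon+O(n\delta),\qquad\|X'-\sigma^2I\|_2\le\epsilon\sigma^2+O(n\delta).$$
Tian et al. assume $X=I$ and $X'=\sigma^2I$.

### 3.1 Stable fixed points

**Theorem 2 (Stability forces spectral decay).** *Consider Eqn. 1 on paired data, with $\eta=0$, any width $n_2$ and any $\alpha_p>0$. At every stable fixed point, $G=W^\top W$ satisfies*
$$\lambda_{2k}(G)\le\frac65\,\frac{\lambda_1(G)}{\Gamma_k},\qquad k=1,\dots,m. \tag{5}$$
*If $\operatorname{rank}W>2k\ge2$, then*
$$\alpha_p\|W\|_2^2\ge\delta\,p_n^2\,\Gamma_{k-1}. \tag{6}$$
*In the nearly isotropic case, $\operatorname{er}(F)\le2/\epsilon$.*

Two effects combine here. Within block $b$, symmetry forces the two eigenvalues of $W^\top PW$ to differ by a factor of at least $\chi_b$. Between blocks, stability requires the whole spectrum of the more predictable block to lie above that of the other. The factors $\chi_b$ therefore accumulate.

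**Corollary 1 (Logarithmic rank).** *In the nearly isotropic case with $\eta=0$, the following holds for almost every initialization of Eqn. 1. If the trajectory converges, its limit satisfies*
$$\operatorname{rank}W\le4+\frac1\epsilon\log\frac{\alpha_p\|W(0)\|_F^2+n_2}{\delta p_n^2}.$$

Here $\delta$ may be of order $\epsilon/n$. For fixed $\epsilon$ and $\sigma$, polynomially large learning rates, widths and initial weights then give rank $O(\log n)$.

### 3.2 Collapse along trajectories

Theorem 2 leaves open that training never settles and keeps a good representation. This is a real concern, because the features can rotate at constant speed forever. Our main result shows that, under Eqn. 2, almost no trajectory escapes in this way.

**Theorem 3 (Collapse from almost every initialization).** *Fix $S$ and $\bar p$ as above, and $\kappa>1$. There is $\delta_0>0$ such that the following holds on paired data with $\delta\le\delta_0$, for every $\eta\ge0$. For almost every $W(0)\in\mathbb R^{n\times n}$ with condition number at most $\kappa$, the solution of Eqn. 2 exists for all $t\ge0$, and*
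$$e^{\eta t}R(t)\to0,\qquad e^{2\eta t}W(t)^\top W(t)\to G_\infty\succ0,$$
*where $G_\infty$ satisfies Eqn. 5. In the nearly isotropic case, $\lim_{t\to\infty}\operatorname{er}(F(t))\le2/\epsilon$.*

The mechanism is visible in a single block. Write $G_b=\tau(I+xE_1+yE_3)$, so that $z=(x,y)$ lies in the open unit disk. The eigenvalues of $G_b$ are $\tau(1\pm|z|)$.

**Lemma 2 (Decoupled dynamics).** *On paired data, block-diagonal matrices are invariant under Eqn. 3. In block $b$, put $\epsilon=\epsilon_b$ and $d=\delta^2/\bar p_b$. Then $\tau$ is constant and $\dot z=\mu(z)v(z)$, where*
$$\mu=\frac{2\bar s_b\bar p_b\delta^2(x+\epsilon)}{(1+\epsilon x)^2},\qquad
v=\begin{pmatrix}-y(1+\epsilon x)-d(1-x^2)\\ x(1+\epsilon x+dy)\end{pmatrix}. \tag{7}$$

The field $v$ spirals outward from $z_*=(0,-d)$. A nearly white block thus rotates and spreads its eigenvalues until it stops on the line $x=-\epsilon$. Meanwhile, the coupling between blocks sorts their eigenvalues, as in the double-bracket flow of Brockett (1991). We adapt his linear Lyapunov function to bound the total effect of this coupling.

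**Corollary 2 (Separation at large finite learning rates).** *In the nearly isotropic case, take $\delta$, $\eta$ and a non-exceptional $W(0)$ as in Theorem 3, and any symmetric $P(0)$. There is $T$ such that, for every $T'>T$ and all sufficiently large $\alpha_p$, throughout $[T,T']$,*
$$\operatorname{er}(F)\le\frac3\epsilon\quad\text{under Eqn. 1},\qquad \operatorname{er}(F)\ge\frac n{2\kappa^2}\quad\text{with the regular predictor}.$$

### 3.3 Sharpness of the fixed-point bounds

**Theorem 4 (Geometric decay suffices).** *Take any data with distinct $p_i$ and $s_1/s_n\le\chi$. For $\eta=0$, $n_2=n$ and every $\alpha_p>0$, Eqn. 1 has an attracting full-rank fixed point with*
$$\lambda_i(F)=\chi^{1-i}\lambda_1(F),\qquad \alpha_p\|W\|_2^2\le3\chi^n.$$

For $\chi=(1+\epsilon)/(1-\epsilon)$, this point has
$$\operatorname{er}(F)=\frac{1-\chi^{-n}}{1-\chi^{-1}}\ge\frac{1-e^{-2\epsilon n}}{2\epsilon}.$$
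Together with Theorem 2, this gives the worst-case value $\Theta(\min\{n,1/\epsilon\})$. So a bound on anisotropy guarantees a stable representation of effective rank $\Omega(n)$ only when $\epsilon=O(1/n)$.

At full rank, Eqn. 6 requires $\alpha_p\|W\|_2^2\ge\delta p_n^2\chi^{n/2-2}$. Its exponent is therefore asymptotically within a factor of two of the best possible.

## 4. Comparison with an optimization-free predictor

DirectPred (Tian et al., 2021) sets the predictor from the feature statistics. Without its regularizer, the rule is $P=F^{1/2}$.

**Theorem 5 (DirectPred has a well-conditioned attractor).** *For any data with $X\succ0$ and $n_2=n$, the flow $\dot W=PR$ with $P=F^{1/2}$ has an attracting fixed point with $\lambda_i(F)=p_i^2$.*

On paired data this point has effective rank at least $25n/36$. The obstruction in Theorem 2 thus comes from fitting the predictor to the loss under a symmetry constraint. Setting a symmetric predictor directly can avoid it.

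## 5. Discussion

**Summary.** An optimal regular predictor conserves the singular values of the encoder, up to weight decay. An optimal symmetric predictor can instead turn a small input anisotropy into an exponentially large condition number, even as its residual vanishes. For symmetric predictors without EMA, the isotropic theory therefore has no dimension-free extension to nearly isotropic data.

**Limitations.** The threshold $\delta_0$ comes from compactness, and we do not bound the time to collapse. At finite $\alpha_p$, our trajectory results either assume convergence (Corollary 1) or cover bounded time windows (Corollary 2). As in the model of Tian et al., $\alpha_p$ multiplies the predictor's gradient but not its weight decay. We do not analyze EMA. Whether this mechanism causes the failures observed in deep networks is an empirical question.

---

# Supplementary Material

Unmarked matrix norms and inner products are Frobenius. We use two standard results.

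**Fact 1.** For a smooth vector field on an open subset of Euclidean space, the points whose trajectories converge to fixed points that are not stable form a null set. The fixed points need not be isolated. This is the center-stable manifold theorem (Shub, 1987, Theorem III.7) with a countable covering, as in Lee et al. (2019).

**Fact 2** (Tikhonov; Khalil, 2002, Theorem 11.1). Consider $\dot W=f(W,P)$, $\dot P=\alpha g(W,P)-\eta P$, with $f,g$ smooth. Suppose that, for $W$ in an open set, $g$ is affine in $P$ with Hurwitz linear part. As $\alpha\to\infty$, $W(t)$ converges to the solution of the reduced system $g=0$. The convergence is uniform on any compact interval on which that solution stays in the open set.

## A. Section 2

**Proof of Lemma 1.** The matrix $RW^\top=W\omega W^\top$ is skew, so $\omega$ is skew. Hence $\dot G=H\omega+\omega^\top H=[H,\omega]$. The identity $G\omega=W^\top R=GX-HS$ gives the formula for $H$, and $H=H^\top$ is then Eqn. 4. The operator $\mathcal T_G$ is self-adjoint and positive definite on skew matrices, which gives uniqueness. ∎

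**Proof of Theorem 1.** The ratio is scale invariant, so take $\eta=0$. By Eqn. 3, $\operatorname{tr}G$ is constant and
$$\frac{d}{dt}\log\det G=2\operatorname{tr}(G^{-1}H\omega)=2\operatorname{tr}(A\omega)+2\|\omega S^{-1/2}\|^2.$$
If $X$ and $X'$ commute, then $A$ is symmetric and $\operatorname{tr}(A\omega)=0$. ∎

## B. Section 3.1

### B.1 Linearization

In this subsection $\eta=0$, and the data are arbitrary with distinct $p_i$.

At a fixed point of Eqn. 1, $PR=0$ and $\operatorname{sym}(RW^\top)=0$. For $u\in\ker P$ we get $0=u^\top RW^\top u=u^\top WXW^\top u$. Thus $u^\top W=0$ and $u^\top R=0$. The columns of $R$ also lie in $\ker P$, so $R=0$. Equivalently, $PW=WA$, the relation studied in the appendix of Tian et al.

Choose $V$ with rows $\mathbf v_i$ such that
$$VSV^\top=I,\qquad VXV^\top=\Lambda:=\operatorname{diag}(p_i).$$
The $\mathbf v_i$ are left eigenvectors of $A$. The matrix $\tilde S=(VV^\top)^{-1}$ has the same eigenvalues as $S$.

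Rotate the output space so that $P$ is diagonal. Each nonzero row of $W$ is then a multiple of some $\mathbf v_i$, with predictor eigenvalue $p_i$. After a further rotation within the eigenspaces of $P$, each $i$ occurs at most once. Label the nonzero rows $w_i\mathbf v_i$ for $i\in\mathcal I$, and put $w_i=0$ for $i\notin\mathcal I$.

Along any trajectory,
$$\dot R=\mathcal LR:=PRX-P^2RS-\alpha_p\operatorname{sym}(RW^\top)WS.$$
The vector field has the form $\mathcal B R$, with $\mathcal B$ a state-dependent linear map. At a fixed point its Jacobian is $\mathcal B\circ DR$, while $\mathcal L=DR\circ\mathcal B$. The two have the same nonzero eigenvalues.

If $\mathcal L$ is Hurwitz, the point is attracting. Indeed, a quadratic Lyapunov function for $\mathcal L$ remains valid nearby. So $R$ decays exponentially, and the total displacement is $O(\|R(0)\|)$.

Residuals supported on the rows in $\mathcal I$ form an invariant subspace of $\mathcal L$. Use the coordinates $\rho=RV^\top$ there, with $\rho_{ij}=0$ for $i\notin\mathcal I$. For $i\in\mathcal I$,
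$$(\mathcal L\rho)_{ij}=p_i(p_j-p_i)(\rho\tilde S)_{ij}-\frac{\alpha_p}2w_j(w_j\rho_{ij}+w_i\rho_{ji}). \tag{8}$$
In particular, $(\mathcal L\rho)_{ii}=-\alpha_pw_i^2\rho_{ii}$, so matrices with zero diagonal form an invariant subspace. Equip it with the inner product
$$\langle\rho,\rho'\rangle_p=\sum_{i\ne j}\frac{\rho_{ij}\rho'_{ij}}{|p_i-p_j|}.$$
Split row $i$ as $\rho_i^-+\rho_i^+$, with supports $j<i$ and $j>i$. The cross terms cancel because $\tilde S$ is symmetric, and
$$Q(\rho):=\langle\rho,\mathcal L\rho\rangle_p=\sum_ip_i\big(\rho_i^-\tilde S\rho_i^{-\top}-\rho_i^+\tilde S\rho_i^{+\top}\big)-\frac{\alpha_p}2\sum_{i<j}\frac{(w_j\rho_{ij}+w_i\rho_{ji})^2}{p_i-p_j}. \tag{9}$$

### B.2 Ordering of the blocks

On paired data, $V$ and $\tilde S$ are block diagonal, and block $b$ has indices $2b-1$ and $2b$. Let $W_b$ consist of the nonzero rows belonging to block $b$, restricted to its two columns. Let $\Lambda_b$ be the corresponding part of $\Lambda$. Put $M_b=W_bW_b^\top$ and $H_b=W_b^\top\Lambda_bW_b$, so that $H=W^\top PW=\bigoplus_bH_b$. For nonempty blocks $a<b$, define
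$$q_{ab}(B)=\langle B,\ M_a^{-1}B\Lambda_b-\Lambda_aBM_b^{-1}\rangle.$$

**Lemma 3.** *Let $R=0$ on paired data. Suppose that every block preceding a nonempty block has two rows, and that all forms $q_{ab}$ are nonpositive. Then the eigenvalues $h_1\ge\dots\ge h_n$ of $H$ are such that $h_{2b-1},h_{2b}$ belong to $H_b$, and $h_{2k}\le h_1/\Gamma_k$. Moreover Eqn. 5 holds, and $\operatorname{er}(F)\le2/\epsilon$ in the nearly isotropic case.*

*Proof.* Taking $B=uv^\top$ gives
$$\frac{v^\top\Lambda_bv}{v^\top M_b^{-1}v}\le\frac{u^\top\Lambda_au}{u^\top M_a^{-1}u}.$$
The eigenvalues of $\Lambda_bM_b$ are the nonzero eigenvalues of $H_b$. Optimizing over $u$ and $v$ therefore gives $\lambda_{\max}(H_b)\le\lambda_{\min}(H_a)$.

Next, $H_bA_b=W_b^\top\Lambda_b^2W_b$ is symmetric, and hence so is $S_bH_bX_b$. Write a nonzero $H_b$ as $\tau(I+xE_1+yE_3)$. The skew part of $S_bH_bX_b$ is $\delta^2\bar s_b^2\tau(x+\epsilon_b)E_1E_3$. Thus $x=-\epsilon_b$, which gives $h_{2b}\le h_{2b-1}/\chi_b$.

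These two inequalities imply $h_{2k}\le h_1/\Gamma_k$. Eqn. 5 follows from $p_nG\preceq H\preceq p_1G$ and $p_1/p_n\le6/5$.

If every $\chi_b$ equals $\chi=(1+\epsilon)/(1-\epsilon)\le5/3$, then
$$\operatorname{er}(H)\le1+2\sum_{k\ge1}\chi^{-k}=\frac1\epsilon,\qquad \operatorname{er}(F)\le\chi\,\frac{p_1}{p_n}\operatorname{er}(H)\le\frac2\epsilon.\qquad∎$$

**Proof of Theorem 2.** Fix $a<b$. Consider the matrices $\rho$ supported on entries with one index in block $a$ and the other in block $b$. By Eqn. 8 they form an invariant subspace. On it, the sign of $p_j-p_i$ is constant along each row, so $\mathcal L$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$. Stability therefore implies $Q\le0$ on this subspace.

Let $j\in\mathcal I$ lie in block $b$, and let $i$ lie in block $a$. Testing the single entry $\rho_{ji}=1$ gives
$$\alpha_pw_i^2\ge2p_j(p_i-p_j)\tilde S_{ii}>0. \tag{10}$$
So block $a$ has two rows.

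Next test the residual with blocks
$$R_{ab}=BM_b^{-1}W_b,\qquad R_{ba}=-B^\top M_a^{-1}W_a.$$
Then $RW^\top$ is skew, so the last sum in Eqn. 9 vanishes. Since $\rho\tilde S\rho^\top=RR^\top$, the first sum equals $q_{ab}(B)$. Hence $q_{ab}\le0$, and Lemma 3 applies.

Finally, suppose $\operatorname{rank}W>2k$. Apply Eqn. 10 with $a=k$ and $b=k+1$. Since $\|\mathbf v_i\|^2=(\tilde S^{-1})_{ii}\ge1/\tilde S_{ii}$ and $p_i-p_j\ge\delta/2$,
$$\frac{\|W\|_2^2}{\Gamma_{k-1}}\ge\frac{h_1}{\Gamma_{k-1}}\ge h_{2k-1}\ge p_iw_i^2\|\mathbf v_i\|^2\ge\frac{\delta p_n^2}{\alpha_p}.\qquad∎$$

**Proof of Corollary 1.** Eqn. 1 conserves $\alpha_p\|W\|^2-\|P\|^2$. The symmetric matrix $P(t)$ is analytic in $t$, so it has analytic eigenvalues $\lambda$ and unit eigenvectors $u$. They satisfy
$$\dot\lambda=\alpha_p\,u^\top W(X-\lambda S)W^\top u.$$
As $0\prec X\preceq S$, the value $|\lambda|$ cannot increase while it exceeds $1$. Hence $\lambda(t)^2\le\lambda(0)^2+1$, and
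$$\alpha_p\|W(t)\|^2\le\alpha_p\|W(0)\|^2+n_2.$$
By Fact 1 we may assume that the limit is stable. If its rank is $r\ge3$, use Eqn. 6 with $k=\lceil r/2\rceil-1$ and $\log\chi\ge2\epsilon$. For $r\le2$ the claim is immediate. ∎

## C. Section 3.2

### C.1 One block

**Proof of Lemma 2.** Put $J=E_1E_3$ and $u=(x+\epsilon)/(1+\epsilon x)$. The matrices $E_1,E_3$ anticommute and square to $I$, so
$$(E_3-uJ)(I+\epsilon E_1)^{-1}=\frac{(I-xE_1)E_3}{1+\epsilon x}.$$
With $\omega_b=\bar s_b\delta^2uJ$, it follows that
$$H_b=G_b(X_b-\omega_b)S_b^{-1}=\bar p_bG_b+\frac{\tau\delta^2}{1+\epsilon x}\big(yI+xyE_1+(1-x^2)E_3\big).$$
This matrix is symmetric, so $\bigoplus_b\omega_b$ is the solution of Eqn. 4. Now use $[E_1,J]=2E_3$ and $[E_3,J]=-2E_1$. ∎

Assume from now on that $2d<1-\epsilon$. Put $Y=y+d$ and
$$\Phi(z)=\log\frac{(1+dy)^2}{1-|z|^2}.$$
Direct differentiation gives
$$v\cdot\nabla(1-|z|^2)=2dx(1-|z|^2),\qquad v\cdot\nabla\Phi=\frac{2d\epsilon x^2}{1+dy}, \tag{11}$$
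$$xv_2-Yv_1=(x^2+Y^2)(1+\epsilon x)-d^2x^2-\epsilon dxY\ge(1-\epsilon-2d)(x^2+Y^2). \tag{12}$$
So the flow $\phi^\ell$ of $v$ preserves the unit disk and its boundary. Its only fixed point in the disk is $z_*=(0,-d)$. All other orbits turn around $z_*$ with angular speed bounded below.

At $z_*$ we have $\operatorname{tr}Dv=\epsilon d>0$ and $\mu>0$. Therefore $z_*$ is not a stable fixed point of $\mu v$.

The next two lemmas concern $C^1$ solutions in the open disk of
$$\dot z=\mu(z)v(z)+e(t). \tag{13}$$

**Lemma 4 (Bounded motion in an outer annulus).** *Fix $\epsilon<r_1<r_2<1$. There are $d_0,K>0$, depending only on these three numbers, such that for $d\le d_0$ and every $T$,*
$$\int_0^T|\mu|\,\mathbf 1\{|z|\ge r_2\}\,dt\le K\Big(1+\int_0^T|e|\,dt\Big).$$

*Proof.* Each circle $|z|=r\in[r_1,1]$ meets the line $x=-\epsilon$ transversally at two points. Let $\psi$ equal $0$ at the lower point and $1$ at the upper point, and be linear in the polar angle on both arcs. Then $\psi$ is Lipschitz on the annulus and smooth off the line. Off the line, its angular derivative has the sign of $\mu$ and magnitude at least $1/(2\pi)$.

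We have $v=(1+\epsilon x)(-y,x)+O(d)$, and $\dot z=e$ on the line. For small $d$, at almost every time spent in the annulus,
$$\frac{d\psi}{dt}\ge c|\mu|-K|e|,\qquad \frac{d|z|}{dt}\le Kd|\mu|+|e|.$$
Let $U$ be a maximal time interval on which $|z|>r_1$. The first inequality gives $\int_U|\mu|\le K(1+\int_U|e|)$.

Suppose that $U$ does not start at time $0$ and that $|z|$ reaches $r_2$ during $U$. The second inequality gives
$$r_2-r_1\le Kd\Big(1+\int_U|e|\Big)+\int_U|e|.$$
For small $d$ this forces $\int_U|e|\ge c$, so $\int_U|\mu|\le K\int_U|e|$. Sum over these intervals and the possible initial one. ∎

**Lemma 5 (Convergence under integrable forcing).** *If a solution of Eqn. 13 stays in a compact subset of the open disk and $\int_0^\infty|e|<\infty$, then it converges.*

*Proof.* Let $\ell(t)=\int_0^t\mu$. For any $t_0$,
$$\frac d{dt}\phi^{\ell(t_0)-\ell(t)}(z(t))=D\phi^{\ell(t_0)-\ell(t)}\,e(t). \tag{14}$$
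Thus, as long as $|\ell-\ell(t_0)|\le L$ on $[t_0,t]$,
$$\big|z(t)-\phi^{\ell(t)-\ell(t_0)}(z(t_0))\big|\le K_L\int_{t_0}^t|e|. \tag{15}$$

*Case 1: $\ell$ is bounded.* By Eqn. 14, $\phi^{-\ell(t)}(z(t))$ converges to some point $\zeta$. Hence $\dot\ell=h(\ell)+o(1)$, where $h(\ell)=\mu(\phi^\ell\zeta)$ is analytic.

The function $h$ is not identically zero. An orbit inside the line $x=-\epsilon$ would have $v_1=0$, which fixes $y$, whereas $v_2\ne0$ on that line.

If $\liminf\ell<\limsup\ell$, choose a level between them at which $h\ne0$. At late times $\ell$ can cross this level in only one direction, a contradiction. So $\ell$ converges, and hence so does $z$.

*Case 2: $\ell$ is unbounded.* By Eqn. 12, there is $L_0$ such that every orbit segment of $v$ of duration $L_0$ meets $\{x=0\}$ at an interior time.

We claim that $\ell$ never falls by $L_0$ at late times. Otherwise take a late interval $[t_0,t_1]$ on which $\ell$ falls by exactly $L_0$ and stays between its endpoint values. Choose $u\in(0,L_0)$ with $\phi^{-u}(z(t_0))\in\{x=0\}$. When $\ell$ first reaches $\ell(t_0)-u$, we have $\dot\ell\le0$. But Eqn. 15 gives $x>-\epsilon$ at that time, so $\dot\ell=\mu>0$. This proves the claim.

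Hence $\ell$ is bounded below and unbounded above. Let $t_k$ be the first time at which $\ell=k$. For large $k$, the claim gives $|\ell-k|\le L_0+1$ on $[t_k,t_{k+1}]$. By Eqn. 15,
$$z(t_{k+1})=\phi^1(z(t_k))+e_k,\qquad\sum_k|e_k|<\infty.$$

By Eqn. 11, the continuous function $\Phi\circ\phi^1-\Phi$ is nonnegative. It vanishes only at $z_*$, since no other orbit segment stays in $\{x=0\}$. Also, $\Phi$ is bounded and Lipschitz on compact subsets of the open disk. Telescoping gives
$$\sum_k(\Phi\circ\phi^1-\Phi)(z(t_k))<\infty.$$
So $z(t_k)\to z_*$, and Eqn. 15 gives $z(t)\to z_*$. ∎

### C.2 Proof of Theorem 3

It suffices to take $\eta=0$. Write Eqn. 3 as $\dot G=\mathcal F(G)$. This field is homogeneous of degree one and preserves the trace, so in Steps 1–3 we normalize $\operatorname{tr}G=1$.

**Setup.** Fix $\epsilon_1<r_1<r_2<1$ and put $g=(1+r_2)/(1-r_2)$. Let $\theta_k=\theta(4g+2)^k$, with $\theta>0$ chosen so that $2\theta_n<1/(n\kappa^2)$. Let $\Sigma_k(G)$ be the sum of the $k$ smallest eigenvalues of $G$. Initially $\Sigma_k>2\theta_k$ for every $k$.

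Let $t_*\le\infty$ be the first time at which $\Sigma_k=\theta_k$ for some $k$. Until then, $G$ lies in the compact convex set
$$\mathcal K=\{G:\operatorname{tr}G=1,\ G\succeq\theta_1I\}.$$
In Steps 1 and 2, the constants $c,K>0$ depend only on $S$, $\bar p$ and $\kappa$.

Write $G=G_{\rm d}+G_{\rm o}$ for the block-diagonal and off-block parts. The field $\mathcal F$ is equivariant under conjugation by the sign matrices $\bigoplus_b(\pm I_2)$. The average of $G$ over these conjugations is $G_{\rm d}$, so $G_{\rm d}\in\mathcal K$. For the same reason, a smooth invariant function $f$ has zero derivative at $G_{\rm d}$ in the direction $G_{\rm o}$. Hence
$$|f(G)-f(G_{\rm d})|\le K\|f\|_{C^2}\|G_{\rm o}\|^2, \tag{16}$$
where the norm is taken along the segment from $G_{\rm d}$ to $G$.

Let $N=\bigoplus_b bI_2$. Then $A=\bar pI-\delta N+O(\delta^2)$. By Lemma 1, the following hold in $C^2(\mathcal K)$:
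$$\omega=\delta\,\mathcal T_G^{-1}[N,G]+O(\delta^2),\qquad H=\bar pG+O(\delta). \tag{17}$$

**Step 1: the coupling is integrable.** By Eqn. 17,
$$\frac d{dt}\operatorname{tr}(NG)=-\bar p\delta\,\big\langle[N,G],\mathcal T_G^{-1}[N,G]\big\rangle+f(G),$$
where $f$ is invariant and $O(\delta^2)$ in $C^2$. On block-diagonal matrices, $[N,G]=0$ and the block traces are constant, so $f=0$ there. Also $\|[N,G]\|\ge\|G_{\rm o}\|$. For small $\delta$, Eqn. 16 gives
$$\frac d{dt}\operatorname{tr}(NG)\le-c\delta\|G_{\rm o}\|^2.$$
Since $1\le\operatorname{tr}(NG)\le m$,
$$\delta\int_0^{t_*}\|G_{\rm o}\|^2dt\le K. \tag{18}$$

The entries in the diagonal blocks of $\mathcal F$ are invariant and $O(\delta)$ in $C^2$. By Eqn. 16 and Lemma 2, the coordinate $z_b$ of each diagonal block obeys Eqn. 13, with
$$|e_b|+|\dot\tau_b|\le K\delta\|G_{\rm o}\|^2. \tag{19}$$

**Step 2: the trajectory stays in $\mathcal K$.** Suppose that $t_*<\infty$ and $\Sigma_k(t_*)=\theta_k$. Then $k<n$. Let $t_0<t_*$ be the last time at which $\Sigma_k=2\theta_k$.

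On $[t_0,t_*]$, the $k$-th smallest eigenvalue is at most $2\theta_k$. The next one is at least $\theta_{k+1}-2\theta_k=4g\theta_k$. Their ratio is thus at least $2g$.

Let $\Pi(G)$ be the spectral projector of the $k$ smallest eigenvalues. It is smooth near the compact part of $\mathcal K$ on which this ratio is at least $g$. Since $\Pi$ commutes with $G$,
$$\dot\Sigma_k=f_k(G):=\operatorname{tr}\big(\Pi\,[H-\bar pG,\omega]\big).$$
By Eqn. 17, the invariant function $f_k$ is $O(\delta^2)$ in $C^2$ on that compact part.

There is $c_0>0$ such that, if $\|G_{\rm o}\|\le c_0$, the ratio is at least $g$ on the whole segment from $G_{\rm d}$ to $G$. Eqn. 16 then applies. At $G_{\rm d}$, a block whose eigenvalues are on the same side of the gap contributes the trace of a commutator, or nothing, and so contributes zero. A block that straddles the gap has $|z_b|\ge r_2$. Its contribution is $O(\delta|\mu_b|)$, because $\|\omega_b\|\le K|\mu_b|$ by the proof of Lemma 2. Therefore
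$$|\dot\Sigma_k|\le K\delta^2\|G_{\rm o}\|^2+K\delta\sum_b|\mu_b|\,\mathbf 1\{|z_b|\ge r_2\}.$$
This bound also holds when $\|G_{\rm o}\|>c_0$, since $|f_k|\le K\delta^2$.

Integrate over $[t_0,t_*]$ using Eqns. 18–19 and Lemma 4. The result is $\theta_k\le K\delta$, which is false for small $\delta$. This fixes $\delta_0$ and shows that $t_*=\infty$.

**Step 3: convergence.** The function $G_{\rm o}(t)$ is Lipschitz and square integrable, so it tends to $0$. By Eqns. 18–19, each $\tau_b$ converges. By Lemma 5, each $z_b$ converges. Thus $G(t)$ tends to a block-diagonal fixed point $G_\infty\succ0$.

**Step 4: the limit.** Apply Fact 1 to Eqn. 3 on the positive definite cone. The map $W\mapsto W^\top W$ is a submersion on invertible matrices, so it pulls null sets back to null sets. Hence $G_\infty$ is stable for almost every admissible $W(0)$.

Block-diagonal matrices are invariant and $z_*$ is not stable. So each block of a stable $G_\infty$ lies on its line $x=-\epsilon_b$. Thus $\omega(G_\infty)=0$, and $R=W\omega\to0$.

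As in Section B.1, write $G_\infty=W^\top W$ with $W=\operatorname{diag}(w)V$, and put $M=WW^\top$. The Jacobian of $\mathcal F$ is the composition of $D\omega$ and $[H,\cdot]$. Reversing the order, it has the same nonzero eigenvalues as the map
$$\xi\mapsto\mathcal T_{G_\infty}^{-1}\big([H,\xi]A-A^\top[H,\xi]\big)$$
on skew matrices. Put $B=W\xi W^\top$. We have $WA=\Lambda W$, $F=\operatorname{diag}(w_i^2)$, and
$$W^{-\top}(\mathcal T_{G_\infty}\xi)W^{-1}=BF^{-1}+F^{-1}B,\qquad W^{-\top}[H,\xi]W^{-1}=\Lambda BM^{-1}-M^{-1}B\Lambda.$$
In these coordinates the map is
$$B_{ij}\mapsto\frac{p_i-p_j}{w_i^{-2}+w_j^{-2}}\big(M^{-1}B\Lambda-\Lambda BM^{-1}\big)_{ij}.$$

Since $M$ is block diagonal, the map preserves the entries between any two blocks $a<b$. There it is a positive diagonal operator times the self-adjoint operator with quadratic form $q_{ab}$. Such a product has a positive eigenvalue unless $q_{ab}\le0$. Stability therefore gives $q_{ab}\le0$ for all $a<b$, and Lemma 3 completes the proof. ∎

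**Proof of Corollary 2.** By Theorem 3, choose $T$ so that $\operatorname{er}(F)\le5/(2\epsilon)$ under Eqn. 2 for all $t\ge T$. The linear part of the fast predictor equation is $P\mapsto-\operatorname{sym}(PF)$ for the symmetric predictor and $P\mapsto-PF$ for the regular one. Both are Hurwitz when $W$ is invertible, so Fact 2 applies on $[0,T']$.

The symmetric reduced system is Eqn. 2, which gives the first bound. The regular reduced system has $RW^\top=0$, so $R=0$ and $W(t)=e^{-\eta t}W(0)$. Its features have effective rank at least $n/(\chi\kappa^2)\ge3n/(5\kappa^2)$, which gives the second bound. ∎

## D. Section 3.3

**Proof of Theorem 4.** Use the notation of Section B.1. Take $P=\Lambda$ and $W=\operatorname{diag}(w)V$, with $\alpha_pw_i^2=3s_1\chi^{n-i}$. Then $R=0$, $F=\operatorname{diag}(w_i^2)$ and $\alpha_p\|W\|_2^2\le\alpha_pw_1^2/s_n\le3\chi^n$.

Since $s_nI\preceq\tilde S\preceq s_1I$, Eqn. 9 gives
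$$Q(\rho)\le\sum_{i<j}\big(p_js_1\rho_{ji}^2-D_{ij}\big),\qquad D_{ij}=p_is_n\rho_{ij}^2+\frac{\alpha_p(w_j\rho_{ij}+w_i\rho_{ji})^2}{2(p_i-p_j)}.$$
Each $D_{ij}$ is positive definite in $(\rho_{ij},\rho_{ji})$. By Cauchy–Schwarz,
$$w_i^2\rho_{ji}^2\le\Big(\frac{w_j^2}{p_is_n}+\frac{2(p_i-p_j)}{\alpha_p}\Big)D_{ij}.$$
Also $w_j^2/s_n\le w_i^2/s_1$ and $p_ip_j\le1$, so
$$\frac{w_i^2}{p_js_1}-\frac{w_j^2}{p_is_n}\ge\frac{w_i^2(p_i-p_j)}{s_1p_ip_j}>\frac{2(p_i-p_j)}{\alpha_p}.$$
Thus every summand is negative definite, and $\mathcal L$ is Hurwitz on matrices with zero diagonal. Its remaining eigenvalues are $-\alpha_pw_i^2$. By Section B.1, the fixed point is attracting. ∎

## E. Section 4

**Proof of Theorem 5.** The matrices $V$ and $\Lambda$ of Section B.1 exist even when the $p_i$ are not distinct. The matrix
$$Z=RW^\top=WXW^\top-F^{3/2}$$
is always symmetric. For invertible $W$ we have $\dot W=UW$, where $U=PZM^{-1}$ and $M=WW^\top$. So $\dot W$ and $\dot Z$ are linear in $Z$, with smooth state-dependent coefficients.

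At $W=\Lambda V$ we have $F=\Lambda^2$, $P=\Lambda$ and $Z=0$. At this point, the variations of $F$ and $WXW^\top$ are $U\Lambda^2+\Lambda^2U^\top$ and $U\Lambda^3+\Lambda^3U^\top$. The derivative of $F\mapsto F^{3/2}$ multiplies entry $(i,j)$ by $(p_i^2+p_ip_j+p_j^2)/(p_i+p_j)$. The linearized equation is therefore
$$\dot Z_{ij}=-\frac{p_i^2p_j^2}{p_i+p_j}\big(\Lambda ZM^{-1}+M^{-1}Z\Lambda\big)_{ij}.$$
The operator in parentheses is self-adjoint and positive definite on symmetric matrices, and the weights are positive. So this linear map is Hurwitz. The argument of Section B.1, with $Z$ in place of $R$, shows that the fixed point is attracting. ∎
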